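\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\cL{\mathcal{L}^*}
\def\cF{\mathcal{F}}
\def\sE{\mathsf{E}}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}
\def\ha{\hat{a}}
\def\hv{\hat{V}}
\def\hZ{\hat{Z}}
\def\one{\mathbf{1}}

\title{Fiscal stimulus without It\^o calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm's cash reserve is a Brownian motion with constant positive drift. Until
bankruptcy, the firm pays dividends and may borrow from the government at a
bounded rate. It maximizes expected dividends net of loans, discounted at a
positive rate. Ernst, Imerman, Shepp and Zhou computed the value of this problem
and showed that it is optimal to borrow at the full rate and to pay dividends at a
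barrier. We give a short proof of their theorem that uses no It\^o formula,
stochastic integral, local time or Hamilton--Jacobi--Bellman inequality. Each unit
of money leaves the firm at a stopping time, and we apply optional sampling to one
unit at a time. The resulting identity also shows that a larger credit line
strictly raises the value of a solvent firm and strictly lowers its barrier.

\medskip
\noindent\emph{Keywords:} dividend problem, Radner--Shepp model, singular control,
optional sampling.
\end{abstract}

\section{Introduction}

Can a government loan make a firm more valuable, even after the cost of the loan
has been deducted? \citet{eisz} answered this question by adding a credit line to
the model of \citet{rs} and solving the resulting control problem. Our aim is to
prove their result by more elementary means.

Fix a profit rate $\mu>0$, a volatility $\sigma>0$, an interest rate $r>0$ and a
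maximal borrowing rate $c=\mu^*-\mu\ge0$. Let $W$ be a Wiener process with respect
to the filtration of an arbitrary filtered probability space
$(\Omega,\cF,\{\cF_t\}_{t\ge0},\sP)$. A policy consists of the cumulative
dividends $Z_+$ and the cumulative loans $Z_-$, and we write $Z=Z_+-Z_-$. For an
initial reserve $x\ge0$, the reserve process and the bankruptcy time are
\[
X(t)=x+\mu t+\sigma W(t)-Z(t),\qquad \tau=\inf\{t\ge0: X(t)\le0\}.
\]
The policy is admissible if $Z_+$ and $Z_-$ are adapted and
\begin{itemize}
\item[(A1)] $Z_+$ is nondecreasing and right-continuous;
\item[(A2)] $0\le Z_+(0)\le x$, and $Z_+(t)-Z_+(t-)\le X(t-)$ for $0<t\le\tau$;
\item[(A3)] $Z_-$ is differentiable, $Z_-(0)=0$ and $0\le Z_-'\le c$.
\end{itemize}
By (A2), $X\ge0$ up to and including time $\tau$, and $X(\tau)=0$ if
$\tau<\infty$.\footnote{In \citet{eisz} the jump inequality in (A2) is misprinted
in the reverse direction; their accompanying text describes the condition given
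here. They also list $r\ge0$, but their formulas divide by $r$. Nothing is lost by
taking $r>0$: for $r=0$ the problem \eqref{eq:fbp} below has no solution, since
its conditions at the point $a$ would force $\mu=0$.} The net value of a policy
and the value function are
\[
J(Z)=\sE\int_{0-}^{\tau}e^{-rt}\,dZ(t),\qquad V(x;\mu,\mu^*)=\sup J(Z),
\]
where the integral includes payments at both endpoints and the supremum is over
admissible policies. The discounted loans never exceed $c/r$. Hence $J(Z)$ is well
defined, and by monotone convergence it is the limit as $t\to\infty$ of the same
expectation with $t\wedge\tau$ in place of $\tau$.

The idea of our proof is to count unused credit as money paid out, so that the
reserve becomes an uncontrolled Brownian motion with drift minus one nondecreasing
process. We attach to each unit of that process a martingale which dominates the
discount factor, and which equals it if the unit is paid at the optimal barrier.
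The sum of these martingales over the units is computed by the fundamental theorem
of calculus. It makes no difference whether the units are paid continuously or in
lumps.

Section~\ref{sec:prelim} lists the tools and reviews earlier work.
Section~\ref{sec:value} states the main theorem and solves its free-boundary
problem. Section~\ref{sec:compare} states the comparison results,
Section~\ref{sec:disc} discusses the method, and Section~\ref{sec:proofs} proves
both theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential martingales}

Put
\[
Y(t)=x+\mu^*t+\sigma W(t),\qquad \cL v=\tfrac12\sigma^2v''+\mu^*v'-rv,
\]
and let $\gamma_-<0<\gamma_+$ be the roots of
$\frac12\sigma^2\gamma^2+\mu^*\gamma-r=0$. For either root,
\[
e^{-rt+\gamma Y(t)}=e^{\gamma x}\,e^{\gamma\sigma W(t)-\gamma^2\sigma^2t/2}
\]
is a martingale. Every solution of $\cL u=0$ on $\mathbb R$ is a linear
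combination of $e^{\gamma_+y}$ and $e^{\gamma_-y}$, so
\begin{equation}\label{eq:mart}
e^{-rt}u(Y(t))\ \text{ is a continuous martingale whenever }\cL u=0
\text{ on }\mathbb R.
\end{equation}

We also use two textbook facts \citep[Sections 1.3 and 2.6]{ksbook}. The first is
optional sampling: for a continuous martingale $N$, a bounded stopping time
$\theta$ and any stopping time $T$,
\begin{equation}\label{eq:os}
\sE N(\theta)=\sE N(0),\qquad
\sE\big[N(\theta)\one_{\{T\le\theta\}}\big]=\sE\big[N(T)\one_{\{T\le\theta\}}\big].
\end{equation}
The second is the strong Markov property: if $\rho$ is a stopping time then,
conditionally on $\{\rho<\infty\}$, the process $W(\rho+t)-W(\rho)$ is a Wiener
process with respect to $\{\cF_{\rho+t}\}$, and in particular is independent of
$\cF_\rho$. The first time at which $X$ is at or below a given level is a stopping
time, because $X$ is right-continuous with only downward jumps and so attains its
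infimum on compact intervals.

\subsection{Literature review}

The problem with $c=0$ was solved by \citet{js}, \citet{rs} and \citet{at}.
\citet{slg} treated general diffusions with a terminal payment at absorption. The
substitution \eqref{eq:L} below brings the present problem into that form, with
terminal payment $c/r$, but we do not use their results. A recent and compact
version of the usual verification argument, for general diffusions without loans,
is given by \citet[Lemmas 3.1 and 3.2]{saar}. That paper also notes that below the
barrier the solution of the differential equation bounds the value without being
pasted to a linear function, and that optimality above the barrier is decided by
the net appreciation rate, here $\mu-rx$. We divide the state space in the same
way.

Viewing a monotone control as a family of stopping times is a classical idea for
problems without absorption; see \citet{ks84} and \citet{bk}. With absorption,
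\citet{de} and \citet{deo} found associated stopping problems for reflected
processes with creation at the boundary. The latter paper is close to ours in its
setup. It works with the pre-dividend reserve and writes the candidate value as an
integral over dividend levels, but it verifies optimality by It\^o's formula. We
do not introduce a reflected stopping problem.

Our identity \eqref{eq:key} is a relative of the martingales that \citet{kw}
obtain by stochastic integration. The integration by parts behind \eqref{eq:run}
is familiar from harvesting problems \citep[e.g.][]{alv}. The observation that a
firm at its optimal barrier is worth the perpetuity $\mu/r$ can be found in
\citet{gs}.

\section{Calculation of the value function}\label{sec:value}

The following is the main result of \citet[Theorem 1]{eisz}.

\begin{theorem}[verification]\label{th:main}
Assume $\sigma,r>0$ and $\mu^*\ge\mu>0$. Let $(v,a)=(\hv,\ha)$, with
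$\hv\in C^2[0,\infty)$ and $\ha\ge0$, solve
\begin{equation}\label{eq:fbp}
v(0)=0,\qquad \cL v=c\ \text{ on }[0,a],\qquad
v'=1\ \text{ and }\ v''=0\ \text{ on }[a,\infty).
\end{equation}
Then $V(x;\mu,\mu^*)=\hv(x)$ for all $x\ge0$, and the supremum is attained by
\[
\hZ_+(t)=\sup_{0\le s\le t}\,(Y(s)-\ha)^+,\qquad \hZ_-(t)=ct.
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

To solve \eqref{eq:fbp}, define
\[
g(y)=\frac{\gamma_+e^{\gamma_-y}-\gamma_-e^{\gamma_+y}}{\gamma_+-\gamma_-},
\qquad\text{so that}\qquad \cL g=0,\quad g(0)=1,\quad g'(0)=0.
\]
Both exponentials have positive coefficients. Thus $g$ is strictly convex, and
$g(y)>1$ for $y\ne0$.

\begin{proposition}\label{prop:fbp}
For the parameters of Theorem~\ref{th:main}, problem \eqref{eq:fbp} has exactly
one solution. The barrier $\ha>0$ is determined by
\begin{equation}\label{eq:a}
\int_{-\ha}^0g(y)\,dy=\frac{\mu}{r}.
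\end{equation}
With $w(y)=\int_0^yg(z-\ha)\,dz$ for $y\in\mathbb R$, we have $\hv=w$ on $[0,\ha]$
and $\hv(x)=\mu/r+x-\ha$ for $x\ge\ha$. Moreover, on all of $\mathbb R$,
\begin{equation}\label{eq:w}
\cL w=c,\qquad w'\ge1\ \text{ with equality exactly at }\ha.
\end{equation}
\end{proposition}

\begin{proof}
For $a\ge0$ let $w_a(y)=\mu/r+\int_a^yg(z-a)\,dz$. The function $\cL w_a$ has
derivative zero and equals $\mu^*-\mu$ at $a$, so $\cL w_a\equiv c$. The
conditions of \eqref{eq:fbp} at $a$ force $v(a)=\mu/r$ and $v'(a)=1$, and hence
$v=w_a$ on $[0,a]$. Conversely, $w_a$ continued linearly beyond $a$ is $C^2$ and
meets every condition except possibly $v(0)=0$. That condition reads
$\int_{-a}^0g=\mu/r$. Since $g\ge1$, it has exactly one root $\ha$, which is
positive, and $w_{\ha}=w$.
\end{proof}

\section{Comparison of values and payout barriers}\label{sec:compare}

Part (i) of the next theorem answers the question with which we began. The theorem
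collects Theorem~2 and Propositions~2 and~3 of \citet{eisz}.

\begin{theorem}\label{th:strict}
Fix $\sigma,r>0$. For $i=1,2$, let $V_i$ and $a_i$ be the value function and the
optimal barrier for the parameters $\mu_i^*\ge\mu_i>0$.
\begin{itemize}
\item[(i)] If $\mu_1=\mu_2$ and $\mu_1^*>\mu_2^*$, then $a_1<a_2$ and
$V_1(x)>V_2(x)$ for all $x>0$.
\item[(ii)] If $\mu_1^*=\mu_2^*$ and $\mu_1>\mu_2$, then $a_1>a_2$ and
$V_1(x)>V_2(x)$ for all $x>0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\section{Discussion}\label{sec:disc}

The verification proofs of \citet{eisz}, \citet{deo} and \citet{saar} share one
plan. They establish the Hamilton--Jacobi--Bellman inequalities for the pasted
function and apply It\^o's formula for semimartingales with jumps. They then remove
the stochastic integral and estimate the continuous part and the jumps of the
control separately. A second application of It\^o's formula, now to a reflected
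process, evaluates the barrier policy.

Below, this machinery is replaced by the fundamental theorem of calculus in
\eqref{eq:ftc}, followed by optional sampling. The only facts needed about the
barrier policy are that it keeps $X\le\ha$ and that a continuous path equals a
level when it first reaches it. For Theorem~\ref{th:strict}(i), \citet{eisz} first
order the barriers by differentiating an explicit formula in $\mu^*$. Here that
order follows from the comparison of values, and the calculation disappears.

The method has two costs. Initial reserves above the barrier need a short separate
step. Also, we use the fact that translates of solutions of $\cL u=0$ are again
solutions, so the argument does not cover models whose coefficients depend on the
reserve.

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Theorem~\ref{th:main}}\label{sec:proof1}

Given an admissible policy, add the unused credit to the dividends:
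\begin{equation}\label{eq:L}
L(t)=Z_+(t)+\big(ct-Z_-(t)\big),\qquad\text{so that}\qquad X=Y-L.
\end{equation}
The process $L$ is adapted, nonnegative, nondecreasing and right-continuous. For
$\ell>0$, its $\ell$-th unit is paid at time $T_\ell=\inf\{s\ge0:L(s)\ge\ell\}$,
and
\begin{equation}\label{eq:inv}
T_\ell\le s\iff\ell\le L(s).
\end{equation}
Hence $T_\ell$ is a stopping time, jointly measurable in $(\ell,\omega)$.

\begin{lemma}\label{lm:key}
For every $x\ge0$, every admissible policy and every $t\ge0$, with
$\theta=t\wedge\tau$,
\begin{equation}\label{eq:key}
w(x)=\sE\int_{0-}^{\theta}e^{-rs}\,dZ(s)
+\sE\big[e^{-r\theta}w(X(\theta))\big]
+\sE\int_0^{L(\theta)}e^{-rT_\ell}\big[w'(Y(T_\ell)-\ell)-1\big]\,d\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=w+c/r$. By the fundamental theorem of calculus and \eqref{eq:inv},
\begin{equation}\label{eq:ftc}
h(Y(\theta))=h(X(\theta))
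+\int_0^\infty w'(Y(\theta)-\ell)\,\one_{\{T_\ell\le\theta\}}\,d\ell .
\end{equation}
All terms are nonnegative, since $X(\theta)\ge0$, $w(0)=0$ and $w'\ge1$. By
\eqref{eq:w}, both $h$ and $w'(\cdot-\ell)$ solve $\cL u=0$, so \eqref{eq:mart}
applies to them. Multiply \eqref{eq:ftc} by $e^{-r\theta}$ and take expectations.
Using Tonelli's theorem, apply \eqref{eq:os} on the left and, for each $\ell$, on
the right:
\[
h(x)=\sE\big[e^{-r\theta}h(X(\theta))\big]
+\sE\int_0^{L(\theta)}e^{-rT_\ell}\,w'(Y(T_\ell)-\ell)\,d\ell .
\]
In particular both expectations are finite. By \eqref{eq:inv}, the map
$\ell\mapsto T_\ell$ carries Lebesgue measure on $(0,L(\theta)]$ to the measure
$dL$ on $[0,\theta]$, so
\[
\int_0^{L(\theta)}e^{-rT_\ell}\,d\ell=\int_{0-}^\theta e^{-rs}\,dL(s)
=\int_{0-}^\theta e^{-rs}\,dZ(s)+\frac cr\big(1-e^{-r\theta}\big).
\]
Write $w'=1+(w'-1)$ and combine the last two displays. The terms in $c/r$ cancel,
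leaving \eqref{eq:key}.
\end{proof}

\noindent\textbf{Step 1: the upper bound for $x\le\ha$.}
The last two terms of \eqref{eq:key} are nonnegative. Letting $t\to\infty$ gives
$J(Z)\le w(x)=\hv(x)$.

\medskip
\noindent\textbf{Step 2: the barrier policy earns $\hv$.}
This policy is admissible, since its only jump is the payment $(x-\ha)^+$ at time
zero. It has $L=\hZ_+$ and $X\le\ha$. Suppose $x\le\ha$. Then $T_\ell$ is the
first time $Y$ reaches $\ha+\ell$, so $Y(T_\ell)-\ell=\ha$ whenever
$T_\ell<\infty$, and the last term of \eqref{eq:key} vanishes. The middle term
lies in $[0,e^{-rt}w(\ha)]$, because $w(X(\theta))=0$ on $\{\tau\le t\}$. Letting
$t\to\infty$ gives $J(\hZ)=\hv(x)$. If $x>\ha$, the policy pays $x-\ha$ and then
acts as it would from $\ha$, so it earns $x-\ha+\hv(\ha)=\hv(x)$.

\medskip
\noindent\textbf{Step 3: the upper bound for $x>\ha$.}
For any initial reserve and any admissible policy, Fubini's theorem gives
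$J(Z)=\int_0^\infty re^{-rt}\,\sE Z(t\wedge\tau)\,dt$. Here
\[
Z(t\wedge\tau)=x+\mu(t\wedge\tau)+\sigma W(t\wedge\tau)-X(t)\one_{\{t<\tau\}} .
\]
The Brownian term has mean zero, and the last term is bounded by $|Y(t)|$ in
absolute value. Integrating, we obtain
\begin{equation}\label{eq:run}
J(Z)-x=\sE\int_0^\tau e^{-rt}\big(\mu-rX(t)\big)\,dt .
\end{equation}
For $x>\ha$ we must show that this is at most $k=\mu/r-\ha$. Let
$\rho=\inf\{t\ge0:X(t)\le\ha\}\le\tau$ and $p=\sE e^{-r\rho}$, where
$e^{-\infty}=0$. Before $\rho$ we have $\mu-rX\le rk$, so this period contributes
at most $(1-p)k$ to \eqref{eq:run}. If $p=0$ we are done.

Otherwise define the probability $d\sQ=p^{-1}e^{-r\rho}\,d\sP$. Its density is
$\cF_\rho$-measurable, so by the strong Markov property $W(\rho+t)-W(\rho)$ is a
$\sQ$-Wiener process with respect to $\{\cF_{\rho+t}\}$. On this space,
$X(\rho+\cdot)$ is the reserve under an admissible policy started from $\ha$: pay
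$\ha-X(\rho)\in[0,\ha]$ at once, then copy the increments of $Z_\pm$ after $\rho$.
Applying \eqref{eq:run} and Step~1 to this policy gives
\[
\sE\int_\rho^\tau e^{-rt}\big(\mu-rX(t)\big)\,dt
=p\,\sE^{\sQ}\!\int_0^{\tau-\rho}e^{-rt}\big(\mu-rX(\rho+t)\big)\,dt
\le p\big(\hv(\ha)-\ha\big)=pk .
\]
The two bounds add up to $k$, which proves Theorem~\ref{th:main}. \qed

\subsection{Proof for Theorem~\ref{th:strict}}\label{sec:proof2}

(i) Write $\mu=\mu_1=\mu_2$ and $\delta=\mu_1^*-\mu_2^*$, and let $x>0$. The
optimal policy of the second firm is admissible for the first. Apply
Lemma~\ref{lm:key} to it with the first firm's parameters. Then
$L(s)=Z_+(s)+\delta s$ is continuous on $[0,\infty)$, so
$Y(T_\ell)-\ell=X(T_\ell)$ for $\ell>L(0)$. In \eqref{eq:key}, discard the middle
term and the units $\ell\le L(0)$, and change variables from $\ell$ to $s=T_\ell$.
Since $dL(s)\ge\delta\,ds$, letting $t\to\infty$ yields
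\[
w(x)\ge V_2(x)+\delta\,\sE\int_0^\tau e^{-rs}\big[w'(X(s))-1\big]\,ds .
\]
The path $X$ is continuous and starts at $x\wedge a_2>0$, so $\tau>0$. Almost
surely it is not identically $a_1$ on $[0,\tau)$, because $W$ has unbounded
variation on every interval. By \eqref{eq:w} the expectation is therefore
positive, and $V_1=w>V_2$ on $(0,a_1]$.

In particular $V_2(a_1)<V_1(a_1)=\mu/r=V_2(a_2)$, so $a_1<a_2$. Finally,
$V_2(x)-x$ is nondecreasing with maximum $\mu/r-a_2$. For $x>a_1$ this gives
\[
V_2(x)-x\le\mu/r-a_2<\mu/r-a_1=V_1(x)-x .
\]

(ii) The two firms have the same function $g$, so \eqref{eq:a} gives $a_1>a_2$. By
Proposition~\ref{prop:fbp}, $V_i(x)=\int_0^xg\big((y-a_i)\wedge0\big)\,dy$. Since
$g$ is strictly decreasing on $(-\infty,0]$, the integrand for $i=1$ is at least
that for $i=2$, and strictly larger when $y<a_1$. \qed

\end{document}
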